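\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\parskip \baselineskip
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\ones}{\mathrm{ones}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\thm}[1]{\fbox{\parbox{0.97\textwidth}{#1}}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\begin{center}
{\bf THE PRINCIPLE OF EXCLUSION CAN MISS A COMPACT REPRESENTATION OF A HORN FORMULA BY AN EXPONENTIAL FACTOR}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Wild's principle of exclusion delivers the models of a Horn formula as disjoint $\{0,1,2,n\}$-valued rows, obtained by repeated splitting. For each fixed $d\ge2$ we construct Horn formulae on $w$ variables whose models can be partitioned into $O(w^d)$ such rows, whereas every splitting process with at most $\varepsilon w^d$ sons per row ends with $2^{\Omega(w)}$ rows. The bound on the number of sons is optimal up to a constant factor. These formulae have binary decision diagrams of linear size. Conversely, we give Horn formulae for which Wild's algorithm, with a suitable clause order, returns fewer than $w/3$ rows, while every free binary decision diagram has size $2^{\Omega(w)}$. All bounds are unconditional.}
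\end{quote}

{\bf 1. Introduction}

We begin with three negative clauses on five variables. Writing $A^\ast$ for the clause which says that not all variables in $A$ are true, let
$$\Theta_0\quad:=\quad\{\ \{1,2\}^\ast,\ \{1,3,4\}^\ast,\ \{2,4,5\}^\ast\ \}.$$
In the notation of Wild [W1] the $8+6+6$ models of $\Theta_0$ fill three disjoint rows. A $2$ is a free entry, and the wildcard $nn$ forbids $11$.

\hspace*{2cm}\begin{tabular}{|c|c|c|c|c|}\hline
$0$&$0$&$2$&$2$&$2$\\ \hline
$1$&$0$&$n$&$n$&$2$\\ \hline
$0$&$1$&$2$&$n$&$n$\\ \hline
\end{tabular}

Table 1

Replace the triple $3,4,5$ by $L$ triples $a,b,c$, each with its own two clauses. Three rows still suffice. But suppose a procedure has put $nn$ on all pairs $\{a,b\}$ before looking at the variables $1$ and $2$. Within that row, the models having variable $2$ true contain neither $\{a,b\}$ nor $\{b,c\}$. Wildcards may not overlap, so a row of such models has a $0$ in every triple. It therefore contains at most one of the $2^L$ models which meet each triple in $\{b\}$ or $\{a,c\}$. Thus premature wildcards can cost exponentially many rows. Here the remedy is to split on $1$ and $2$ first. We shall construct formulae for which there is no such remedy.

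The Horn $n$-algorithm of [W1] starts with the row $(2,\ldots,2)$ and imposes the constraints one by one, each time splitting a row into $O(w)$ sons. It is an instance of the {\it principle of exclusion} (POE). The cost is governed by the number $R$ of final rows, for which [W1, Sec.\,7] offers only the number of models as an upper bound. Some Horn formulae have no small partition into rows at all [BCMS]. The best one could hope for is hence a version of the POE whose $R$ is polynomial in $w$ and in the least possible number of rows. There is much room for tuning: one may choose the next constraint adaptively, add redundant constraints, split differently, and prune with perfect feasibility tests.

We prove that none of this is enough. For every fixed $d\ge2$ there are formulae with a partition into $O(w^d)$ rows, on which {\it any} process that splits $\{0,1,2,n\}$-valued rows into at most $\varepsilon w^d$ sons produces $2^{\Omega(w)}$ final rows (Theorem 1). So a subexponential representation can only be reached if some single step creates, up to a constant factor, as many rows as the whole optimal partition has. The case $d=2$ already covers the POE. For rows without wildcards the corresponding gap is at most quasi-polynomial [EH]. If the dual wildcard $e$ is admitted as well, the lower bound persists for up to $\varepsilon(w/\log w)^d$ sons (Theorem 2).

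These formulae have binary decision diagrams (BDDs) of linear size. On other Horn formulae, with a suitable clause order, the Horn $n$-algorithm returns $O(w)$ rows while all free BDDs have size $2^{\Omega(w)}$ (Theorem 3). With $o(w)$ rows this cannot happen (Theorem 4). In the worst case, therefore, each of the two methods compared in [W1, Sec.\,9] beats the other by a factor $2^{\Omega(w)}$.

The article is organized as follows. Section 2 defines rows and splitting trees. Section 3 constructs the formulae and their small partitions, and Section 4 proves the lower bound. Section 5 admits the wildcard $e$. Section 6 is about BDDs. Section 7 relates the results to earlier work and states their limits.

{\bf 2. On rows and splitting trees}

Let $W$ be the set of variables and $w=|W|$. We identify an assignment with its set $X\subseteq W$ of true variables. For a set $\Theta$ of negative clauses, $\Mod(\Theta)$ consists of the $X$ with $A\not\subseteq X$ for all $A^\ast\in\Theta$.

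A {\it row} $r$ is given by a set $\ones(r)\subseteq W$ and pairwise disjoint nonempty subsets of $W\setminus\ones(r)$, its {\it bubbles}. It consists of all $X\supseteq\ones(r)$ that contain no bubble. These are the $\{0,1,2,n\}$-valued rows of [W1], an entry $0$ being treated as a bubble of size one. Three properties are immediate.
\begin{enumerate}
\item[(1)] If $X\subseteq Y\subseteq X'$ and $X,X'\in r$, then $Y\in r$.
\item[(2)] If $X,Y\in r$, then $X\cap Y\in r$.
\item[(3)] Let $X\in r$. The sets $B\setminus X$, where $B$ is a bubble, are nonempty and pairwise disjoint. We call them the {\it residues} of $r$ at $X$. One has $X\cup T\notin r$ if and only if $T$ contains a residue.
\end{enumerate}
A {\it splitting tree} for a formula with model set ${\cal M}$ is a finite rooted tree whose nodes are rows, such that the root contains ${\cal M}$ and:
\begin{enumerate}
\item[(4)] If $\rho_1,\ldots,\rho_k$ are the sons of $r$, then $r\cap{\cal M}$ is the disjoint union of the sets $\rho_j\cap{\cal M}$.
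\item[(5)] Each leaf is either contained in ${\cal M}$, and then called {\it final}, or disjoint from ${\cal M}$.
\end{enumerate}
The {\it fan-out} is the largest number of sons of a node. By (4) the nodes containing a given model $X$ form a path from the root to a final row, {\it the leaf of $X$}. In particular the final rows partition ${\cal M}$.

Every run of the POE on $\{0,1,2,n\}$-valued rows is a splitting tree, and its fan-out is $O(w)$ by [W1, (12.1)]. This holds whichever equivalent set of constraints is used, and in whichever order. Decision trees are splitting trees too, and so are the trees generated by the row-splitting mechanisms of [W2, Sec.\,4] when all models are sought. Note that nothing is assumed about how the sons are computed.

{\bf 3. A Horn formula with few rows}

Fix $d\ge2$. Until the end of Section 5 all constants may depend on $d$.

{\bf 3.1 A simplicial complex}

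Let $G=(V,E)$ be a graph without cycles of length $3$ or $4$ such that $|E|>|V|\,d^2\ln d$. The incidence graph of a sufficiently large projective plane will do. To each $i\in V$ attach a $d$-element set $Z_i$, its {\it cluster}. The clusters are disjoint, and $\Gamma$ is their union. For each edge $ij$ choose $\pi(i,j)\in Z_i$ and $\pi(j,i)\in Z_j$ in such a way that:
\begin{enumerate}
\item[(6)] Whenever one element $z_i\in Z_i$ is picked for every $i\in V$, some edge $ij$ has $z_i=\pi(i,j)$ and $z_j=\pi(j,i)$.
\end{enumerate}
Such $\pi$ exists, because for a uniformly random $\pi$ the expected number of offending families $(z_i)$ is $d^{|V|}(1-d^{-2})^{|E|}<1$. This argument is taken from single-conflict colouring [DEKO]. Put
$$K_i\ :=\ \bigcup_{j:\ ij\in E}\big(Z_j\setminus\{\pi(j,i)\}\big),\qquad F_i\ :=\ Z_i\cup K_i .$$
Let $\Delta$ be the simplicial complex on $\Gamma$ with facets $F_i$. Since $G$ has no short cycles, we get:
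\begin{enumerate}
\item[(7)] If $ij\in E$, then $F_i\cap F_j=(Z_i\cup Z_j)\setminus\{\pi(i,j),\pi(j,i)\}$. For all other $i\ne j$ the set $F_i\cap F_j$ is a proper subset of one cluster.
\item[(8)] $F_i$ is the only facet containing $Z_i$. If $ij\in E$, then $\{\pi(i,j),\pi(j,i)\}$ is not a face.
\end{enumerate}
Moreover each nonface $T$ contains a nonface of size at most three. Indeed, if $T$ meets the clusters of two nonadjacent vertices, it has two elements which together lie in at most one facet, and a third element excludes that facet. Otherwise $T\subseteq Z_i\cup Z_j$ for an edge $ij$, and $T$ contains the pair in (8).

We write $[A,F]$ for the interval $\{T: A\subseteq T\subseteq F\}$.

{\bf Lemma 1:} $\Delta$ is a disjoint union of intervals $[A,F]$ with $|A|\le d$, among which are all $[Z_i,F_i]$.

{\it Proof.} By (8) the intervals $[Z_i,F_i]$ are disjoint, and they comprise the faces that contain a cluster. Order $\Gamma$ linearly. By (7) the remaining faces $T$ are of three kinds.

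First, $T$ may be a proper subset of a cluster. Then we use $[T,T]$.

Second, $T$ may be a subset of $F_i\cap F_j$, where $ij\in E$, which meets both $Z_i$ and $Z_j$. Classifying these $T$ by their first element in each of the two clusters gives intervals with $|A|=2$.

Third, $T$ may meet at least two clusters and lie in just one facet $F_i$. Let $u$ be the first element of $T\cap K_i$, say $u\in Z_j$. For given $i$ and $u$, the faces of the third kind are exactly those $T\subseteq F_i$ with this first element that satisfy $Z_i\not\subseteq T$ and $T\not\subseteq F_j$. They fall into two classes.
\begin{itemize}
\item $\pi(i,j)\in T$ and $Z_i\not\subseteq T$. List $Z_i$ starting with $\pi(i,j)$, and classify by the first element of the list missing from $T$. This gives intervals with $|A|\le1+(d-1)$.
\item $\pi(i,j)\notin T$ and $T$ meets $K_i\setminus Z_j$. Classify by the first element of $T\cap(K_i\setminus Z_j)$. This gives intervals with $|A|=2$. \eop
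\end{itemize}

{\bf 3.2 The formula}

Replace each $g\in\Gamma$ by a {\it group} of $L$ {\it blocks}, and let each block $\beta$ consist of three variables $a_\beta,b_\beta,c_\beta$. Thus $w=3|\Gamma|L$. Given $X\subseteq W$, call $\beta$ {\it lit} if $a_\beta,b_\beta\in X$, and {\it marked} if $b_\beta,c_\beta\in X$. Let $\lit(X)\subseteq\Gamma$ be the set of groups having a lit block. We declare $X$ to be a model if and only if:
\begin{enumerate}
\item[(9)] $\lit(X)\in\Delta$, and whenever $Z_i\subseteq\lit(X)$, no block in a group of $K_i$ is marked.
\end{enumerate}
This is expressed by a set $\Theta$ of negative clauses. We forbid one lit block in each group of a nonface of size at most three. We also forbid one lit block in each group of $Z_i$ together with a marked block in a group of $K_i$. Hence $\Theta$ has $O(w^{d+1})$ clauses, each with at most $2d+2$ literals.

{\bf Lemma 2:} $\Mod(\Theta)$ is a disjoint union of $O(w^d)$ rows, and it has an ordered BDD of size $O(w)$.

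{\it Proof.} Let $[A,F]$ be one of the constantly many intervals of Lemma 1. Classify the sets $X$ with $\lit(X)\in[A,F]$ by the first lit block of each group in $A$. Each of the $L^{|A|}$ classes is a row. It has ones at $a_\beta,b_\beta$ for the first lit blocks $\beta$. It has bubbles $\{a_\gamma,b_\gamma\}$ for all earlier blocks $\gamma$ of these groups, and for all blocks of groups outside $F$. The groups in $F\setminus A$ carry only $2$'s.

The second condition in (9) only concerns the intervals $[Z_i,F_i]$. There it is enforced by adding the bubbles $\{b_\gamma,c_\gamma\}$ for all blocks $\gamma$ in the groups of $K_i=F_i\setminus Z_i$. These do not overlap with anything.

A BDD can read block after block, remembering which groups have shown a lit block and which a marked one. Its width is constant. \eop

{\bf 4. Why splitting does not find the few rows}

\thm{{\bf Theorem 1:} Fix $d\ge2$. There is $\varepsilon>0$ such that for infinitely many $w$ some set $\Theta$ of $O(w^{d+1})$ negative clauses on $w$ variables, each with at most $2d+2$ literals, has these properties.\\[2mm]
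(a) $\Mod(\Theta)$ is a disjoint union of $O(w^d)$ many $\{0,1,2,n\}$-valued rows, and it has an ordered BDD of size $O(w)$.\\[2mm]
(b) Every splitting tree for $\Theta$ with $\{0,1,2,n\}$-valued rows and fan-out at most $\varepsilon w^d$ has at least $2^{\varepsilon w}$ final rows.}

A partition into $R$ rows is a splitting tree of depth one and fan-out $R$. So the least number of rows has order exactly $w^d$, and the bound on the fan-out in (b) is optimal up to the constant.

Part (a) is Lemma 2. The idea for (b) is as follows. When the groups of $Z_i$ are lit, a tree with few leaves cannot afford to have asked whether blocks in $K_i$ are lit, for the reason seen in Section 1. Property (6) turns this into a deadlock, which can only be broken by sons that name a lit block in all $d$ groups of a cluster at once.

Put $\delta:=1/(30|V|+10|E|)$, and let $L\to\infty$. Consider a splitting tree with fan-out $s$ and $R\le2^{\kappa L}$ final rows, where $\kappa>0$ is the constant of Lemma 3 below. We shall show $s=\Omega(L^d)$, which proves (b).

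{\bf 4.1 Choosing a base set}

A {\it base set} is a set $X\subseteq W$ that meets every block $\beta$ either in $\{b_\beta\}$ or in $\{a_\beta,c_\beta\}$. In the first case $\beta$ is {\it open}. Call a bubble {\it risky} if it is contained in some base set. Call a row {\it thin} if it has at least $\delta L$ risky bubbles.

{\bf Lemma 3:} There is a constant $\kappa>0$ such that, if $R\le2^{\kappa L}$, a uniformly random base set $X$ has the following two properties with probability $1-o(1)$. Each group has at least $L/3$ open blocks, and $X$ contains a bubble of every thin final row.

{\it Proof.} The blocks are open independently with probability $1/2$, which gives the first property. Put $M:=2w/(\delta L)$, a constant. Bubbles are disjoint, so a thin row has at least $\delta L/2$ risky bubbles of size at most $M$. Each of them meets at most $M$ blocks, and each block meets at most three bubbles. We can thus pick $\delta L/(6M)$ of them, no two meeting the same block. These are contained in $X$ independently, each with probability at least $2^{-M}$. The probability that $X$ contains none is at most $(1-2^{-M})^{\delta L/(6M)}=:2^{-2\kappa L}$. Now sum over the final rows. \eop

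Fix such an $X$. For a set $S$ of open blocks write
$$a(S):=\{a_\beta:\beta\in S\},\qquad X+S:=X\cup a(S).$$
In $X+S$ exactly the blocks of $S$ are lit, and no block is marked. So $X+S$ is a model if and only if the groups meeting $S$ form a face of $\Delta$.

Let $r_0,r_1,\ldots,r_\ell$ be the path from the root to the leaf of $X$. If $X+S$ is a model, its {\it exit time} $t(S)$ is the least $t$ with $X+S\notin r_t$, or $\infty$ if there is none. Then $t(S)\ge1$, and $X+S\notin r_t$ for all $t\ge t(S)$. By (1),
\begin{enumerate}
\item[(10)] $S'\subseteq S$ implies $t(S')\ge t(S)$.
\end{enumerate}
Call $S$ {\it critical} if $t(S)<t(S\setminus\{\beta\})$ for all $\beta\in S$.

{\bf 4.2 Six events}

Independently for each $g\in\Gamma$, choose a uniformly random open block $\sigma(g)$ of group $g$. Put $S_i:=\sigma(Z_i)$. Call a finite time $t$ {\it heavy} if $\Pr[t(S_i)=t]\ge\delta$ for some $i$. There are at most $|V|/\delta$ heavy times. If $t=t(S_i)$ is finite, let $\rho_i$ be the son of $r_{t-1}$ that contains $X+S_i$. Then $\rho_i\neq r_t$, and so $X\notin\rho_i$. Consider these events:
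\begin{enumerate}
\item[(E1)] For some $i$ the models $X+S_i$ and $X+\sigma(F_i)$ have different leaves.
\item[(E2)] For some edge $ij$ one has $t(S_i)=t(S_j)=\infty$.
\item[(E3)] Some $S_i$ is critical.
\item[(E4)] For some edge $ij$ the times $t(S_i)$ and $t(S_j)$ are equal, finite, and not heavy.
\item[(E5)] For some $i$ the time $t(S_i)$ is heavy, and $X+(S_i\setminus\{\beta\})\notin\rho_i$ for all $\beta\in S_i$.
\item[(E6)] For some edge $ij$ the times $t(S_i)$ and $t(S_j)$ are equal and heavy, and $\rho_i=\rho_j$.
\end{enumerate}

{\bf Lemma 4:} For every $\sigma$ at least one of the six events occurs.

{\it Proof.} Suppose none of (E1) to (E5) occurs. We pick $z_i\in Z_i$ such that $S_i':=S_i\setminus\{\sigma(z_i)\}$ satisfies
$$t(S_i')=t(S_i).$$
If $t(S_i)$ is not a heavy time, this is possible by (10), since $S_i$ is not critical. If $t=t(S_i)$ is heavy, the failure of (E5) lets us pick $z_i$ with $X+S_i'\in\rho_i$. Then $X+S_i'\notin r_t$ by (4), and the equation again follows from (10).

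By (6) some edge $ij$ has $z_i=\pi(i,j)$ and $z_j=\pi(j,i)$. By the definition of the facets,
$$S_i'\subseteq\sigma(F_j)\qquad\mbox{and}\qquad S_j'\subseteq\sigma(F_i).$$
Since (E1) fails, $X+S_j$ and $X+\sigma(F_j)$ lie in the same nodes. Hence
$$t(S_j)\ =\ t(\sigma(F_j))\ \le\ t(S_i')\ =\ t(S_i),$$
and by symmetry $t(S_i)=t(S_j)$. This time is heavy because (E2) and (E4) fail.

The row $\rho_i$ therefore contains $X+S_i'$, and it contains $X+\sigma(F_i)$ because (E1) fails. By (1) it contains the model $X+(S_i'\cup S_j')$. The same holds for $\rho_j$. Both are sons of the same node, so $\rho_i=\rho_j$ by (4). This is (E6). \eop

{\bf Lemma 5:} The probability that one of (E1) to (E4) occurs is at most $1/10+o(1)$.

{\it Proof.} Any $k$ prescribed blocks are all chosen with probability at most $(3/L)^k$. A row has at most $w$ residues. Thus for a fixed family of residues:
\begin{enumerate}
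\item[(11)] The probability that one of them has size at least two and consists of variables $a_{\sigma(g)}$ is at most $w(3/L)^2=o(1)$.
\end{enumerate}

{\it Event (E1).} Fix $i$ and condition on $S_i$. Put $Y:=X+S_i$ and let $r$ be the leaf of $Y$. Since $X\subseteq Y$ contains no bubble of $r$, the row $r$ is not thin. By (3), $X+\sigma(F_i)\notin r$ means that $a(\sigma(K_i))$ contains a residue of $r$ at $Y$. By (11), applied to the choices on $K_i$, residues of size at least two contribute $o(1)$.

Call an open block $\beta$ in a group of $K_i$ {\it bad} if $\{a_\beta\}$ is a residue at $Y$. Let $\beta$ be bad. The set $Y\cup\{c_\beta\}$ violates (9), so it is not in $r$, and $\{c_\beta\}$ is a residue too. The two bubbles with these residues are disjoint, so one of them, say $B_\beta$, avoids $b_\beta$. Hence $B_\beta\subseteq X'\cup a(S_i)$, where $X'$ is the base set obtained from $X$ by switching block $\beta$ to $\{a_\beta,c_\beta\}$. Thus $B_\beta$ is risky unless it meets $a(S_i)$, which at most $d$ bubbles do.

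Different bad blocks yield different bubbles, as the residue of $B_\beta$ lies in $\beta$. So there are at most $\delta L+d$ bad blocks, and one of them is chosen with probability at most $3\delta+o(1)$. Summing over $i$ gives $\Pr[\mathrm{E1}]\le3\delta|V|+o(1)$.

{\it Event (E2).} Put $\beta:=\sigma(\pi(i,j))$ and $\gamma:=\sigma(\pi(j,i))$. If (E2) holds at $ij$, then by (10) the final row $r_\ell$ contains $X+\{\beta\}$ and $X+\{\gamma\}$. By (8) it does not contain $X+\{\beta,\gamma\}$. So $\{a_\beta,a_\gamma\}$ is a residue of $r_\ell$ at $X$. By (11), $\Pr[\mathrm{E2}]=o(1)$.

{\it Event (E3).} Fix $i$ and consider the possible values $S$ of $S_i$. If $S$ is critical, then $t(S)$ is finite and $a(S)$ is a residue of $r_{t(S)}$ at $X$. Write each critical $S$ as $U\cup\{\beta\}$, where $\beta\notin U$ is a block of $S$ with $t(\{\beta\})$ largest. We claim that $U$ determines $S$.

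Otherwise there are two critical sets $S=U\cup\{\beta\}$ and $S'=U\cup\{\beta'\}$ written in this way, say with $t(S)\le t(S')=:t$. The row $r_t$ has the residue $a(S')$, and it has a residue inside $a(S)$. The latter avoids $a_{\beta'}$, so it differs from $a(S')$ and is disjoint from it. Hence it is $\{a_\beta\}$, and $t(\{\beta\})\le t$. But $U\ne\emptyset$ as $d\ge2$, and each $\gamma\in U$ has $t(\{\gamma\})\ge t(U)>t$ because $S'$ is critical. This contradicts the choice of $\beta$.

So at most $dL^{d-1}$ values of $S_i$ are critical, and $\Pr[\mathrm{E3}]\le|V|\,dL^{d-1}(3/L)^d=o(1)$.

{\it Event (E4).} The sets $S_i$ and $S_j$ are independent. Given $S_i$ with a finite exit time that is not heavy, $S_j$ has the same exit time with probability less than $\delta$. So $\Pr[\mathrm{E4}]\le\delta|E|$.

The four bounds add up to $(3|V|+|E|)\delta+o(1)=1/10+o(1)$. \eop

{\it Proof of Theorem 1(b).} By Lemmas 4 and 5, for large $L$,
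\begin{enumerate}
\item[(12)] \qquad $\Pr[\mathrm{E5}\mbox{ or }\mathrm{E6}]\ \ge\ 4/5.$
\end{enumerate}
Event (E6) is impossible, since by (2) a row containing $X+S_i$ and $X+S_j$ contains $X$.

Suppose (E5) holds at $i$. Deleting a variable from a member of $\rho_i$ leads out of $\rho_i$ only if the variable belongs to $\ones(\rho_i)$. So $a(S_i)\subseteq\ones(\rho_i)\subseteq X\cup a(S_i)$, whence $\rho_i$ determines $S_i$. The row $\rho_i$ is a son of some $r_{t-1}$ with $t$ heavy, and there are at most $s|V|/\delta$ such sons. Therefore
$$\frac45\ \le\ \Pr[\mathrm{E5}]\ \le\ |V|\cdot\frac{s|V|}{\delta}\cdot\Big(\frac3L\Big)^d,$$
and so $s=\Omega(L^d)$. Since $w=3|\Gamma|L$, the theorem follows. \eop

The same gap occurs for closure systems given by implications. Take a new variable $z$ and replace each $A^\ast\in\Theta$ by $A\to\{z\}$. The models are those of $\Theta$ together with one more row, consisting of all sets containing $z$. In a splitting tree for the new formula, restrict each node to its members avoiding $z$, and delete the subtrees rooted at nodes that become empty. The result is a splitting tree for $\Theta$ with no larger fan-out and no more final rows.

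{\bf 5. Admitting the wildcard $e$}

In [W1, Sec.\,9.4] it is proposed to combine $n$ with its dual $e$. A {\it mixed row} is given by pairwise disjoint nonempty sets of two sorts: bubbles as before, which $X$ must not contain, and {\it $e$-bubbles}, which $X$ must meet. An entry $1$ is an $e$-bubble of size one. One $e$-bubble can stand for many choices of a lit block, so mixed rows might seem to escape the count above. They gain at most a polylogarithmic factor in the fan-out.

\thm{{\bf Theorem 2:} Fix $d\ge2$. There is $\varepsilon>0$ such that, for the formulae of Theorem 1 and large $w$, every splitting tree with mixed rows and fan-out at most $\varepsilon(w/\log w)^d$ has at least $2^{\varepsilon w}$ final rows.}

{\it Proof.} Mixed rows satisfy (1) and (3), and no other property of rows was used to obtain (12). We may assume $s\le w^d$. Put $\eta:=\delta/(30|V|)$ and $\lambda:=\lceil2\log_2(sw)\rceil=O(\log L)$. Decrease $\kappa$ so that $\kappa\le\eta/4$, and assume $R\le2^{\kappa L}$.

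Call an $e$-bubble {\it missed} if it is disjoint from $X$. Call a node {\it branching} if at least two of its sons contain models. There are fewer than $R$ branching nodes. We claim that the base set $X$ of Lemma 3 can be chosen to satisfy also:
\begin{enumerate}
\item[(13)] For each branching node $r$ there is a set $U(r)$ of fewer than $\eta L$ blocks such that each missed $e$-bubble of a son of $r$ meets fewer than $\lambda$ blocks outside $U(r)$.
\end{enumerate}
To see this, start with $U(r)=\emptyset$. As long as $|U(r)|<\eta L$ and some missed $e$-bubble of a son meets at least $\lambda$ new blocks, add these blocks to $U(r)$. If $|U(r)|\ge\eta L$ is reached, then some $q:=\lceil\eta L/\lambda\rceil$ missed $e$-bubbles of sons, repetitions allowed, together meet at least $\eta L$ blocks. There are at most $(sw)^q\le sw\,2^{\eta L/2}$ such lists of $e$-bubbles. Each variable lies in a random base set with probability $1/2$, and blocks are independent, so a given list is missed with probability at most $2^{-\eta L}$. Hence (13) fails with probability at most $R\,sw\,2^{-\eta L/2}=o(1)$.

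If $t$ is heavy, then $r_{t-1}$ is branching. Let $U$ be the union of the sets $U(r_{t-1})$ over all heavy $t$. The probability that $\sigma$ chooses a block of $U$ is at most $(3/L)\cdot\eta L|V|/\delta=1/10$. We bound (E5) and (E6) on the event that it does not.

Let $t(S_i)$ be heavy. No subset of $X+S_i$ contains a bubble of $\rho_i$. So for $S\subseteq S_i$ we have $X+S\in\rho_i$ if and only if $a(S)$ meets all missed $e$-bubbles of $\rho_i$. As $X\notin\rho_i$ and $X+S_i\in\rho_i$, the number of these is between $1$ and $d$.

For (E6), condition on $S_i$ and fix one missed $e$-bubble of $\rho_i$. If $\rho_j=\rho_i$, then $S_j$ contains one of the fewer than $\lambda$ blocks outside $U$ that it meets. Summed over all edges, this has probability at most $3\lambda|E|/L=o(1)$.

If (E5) holds at $i$, then every block of $S_i$ meets a missed $e$-bubble of $\rho_i$. So $\rho_i$ leaves at most $(d\lambda)^d$ possibilities for $S_i$. With (12) we obtain
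$$\frac45\ \le\ \frac1{10}+o(1)+|V|\cdot\frac{s|V|}{\delta}\cdot\Big(\frac{3d\lambda}L\Big)^d,$$
whence $s=\Omega((L/\log L)^d)$. \eop

{\bf 6. The Horn $n$-algorithm versus binary decision diagrams}

In Theorem 1 a BDD beats every run of the POE. We now reverse the roles, and allow the diagrams some extra power.

A {\it decision-DNNF} is a rooted acyclic digraph with sinks labelled $0$ or $1$ and two sorts of inner nodes. A {\it decision node} tests a variable that is not tested below it. A {\it conjunction node} has sons whose subgraphs test pairwise disjoint sets of variables. Without conjunction nodes one gets the {\it free BDDs}, which include the ordered ones. Decision-DNNFs also capture the traces of backtracking model counters with caching and component decomposition [HD].

\thm{{\bf Theorem 3:} For infinitely many $w$ there is a list $\Theta$ of $O(w^2)$ negative clauses on $w$ variables, each with five literals, such that:\\[2mm]
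(a) The Horn $n$-algorithm, imposing the clauses in the listed order, runs in polynomial time and returns $w/3-1$ rows.\\[2mm]
(b) Every decision-DNNF for $\Theta$, in particular every free BDD, has $2^{\Omega(w)}$ nodes.}

By [MSS] there are, for infinitely many $p$, cubic bipartite graphs $H_0$ on $\{1,\ldots,p\}$ whose second largest eigenvalue is at most $2\sqrt2$. So each set $U$ of vertices is joined to its complement by at least $\frac{3-2\sqrt2}2\min(|U|,p-|U|)$ edges. By K\"onig's theorem we can colour the edges of $H_0$ properly with $1,2,3$.

Let $W$ be the union of the {\it cells} $C_i=\{x_{i1},x_{i2},x_{i3}\}$, so that $w=3p$. For $\tau\in\{1,2,3\}$ let $M_\tau$ be the perfect matching of $W$ consisting of the {\it anchors} $C_i\setminus\{x_{i\tau}\}$ and of the {\it links} $\{x_{i\tau},x_{j\tau}\}$, where $ij$ has colour $\tau$. Then $H:=M_1\cup M_2\cup M_3$ is a cubic graph in which the cells are triangles. Call $C_1,\ldots,C_{p-2}$ the {\it triggers}, and give $C_j$ the {\it type} $\tau(j)\equiv j\pmod3$. Put
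$$\Theta\ :=\ \{(C_j\cup B)^\ast:\ j\le p-2,\ \ B\in M_{\tau(j)},\ \ B\cap C_j=\emptyset\}.$$
List the clauses by increasing $j$. For fixed $j$ take first the anchor $B'\subseteq C_{j+1}$, then the anchor $B''\subseteq C_{j+2}$, then the other anchors, and last the links.

{\it Proof of Theorem 3(a).} Let $q_j$ be the row with bubbles $C_1,\ldots,C_{j-1}$ and $2$'s elsewhere. Let $r_j$ be the row with $\ones(r_j)=C_j$ whose bubbles are the members of $M_{\tau(j)}$ disjoint from $C_j$. We show by induction that the rows present before the clauses of $C_j$ are imposed are $r_1,\ldots,r_{j-1},q_j$. We follow Cases 5 and 7 of [W1, Sec.\,5].

Each $r_i$ with $i<j$ has a bubble inside $C_j$, so it stays unchanged. The first clause adds the bubble $C_j\cup B'$ to $q_j$. The second clause splits this row in two. One son is $q_{j+1}$, which satisfies all remaining clauses of $C_j$. The other has ones on $C_j$ and the bubbles $C_1,\ldots,C_{j-1},B',B''$. In that son each further anchor either replaces a bubble $C_i$, freeing the third entry, or turns two $2$'s into a bubble. Afterwards each link turns two $2$'s into a bubble. The outcome is $r_j$.

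So there are never more than $p-1$ rows, and the final ones are $r_1,\ldots,r_{p-2},q_{p-1}$. Each imposition on a row costs $O(w^2)$. \eop

{\it Proof of Theorem 3(b).} Let $f$ be the Boolean function of $\Theta$, and consider a decision-DNNF for $f$. For a node $\nu$ let $f_\nu$ be its function and $Y(\nu)$ the set of variables tested at or below $\nu$. Let $p$ be large and $k:=\lfloor p/4\rfloor$. An independent set of $H$ has at most one element in each cell, so it is a model. We need this fact:
\begin{enumerate}
\item[(14)] Let $O$ be independent and disjoint from the triggers $C_j\ne C_{j'}$, and let $B\in M_{\tau(j)}$ be the anchor in $C_{j'}$. Then $O\cup C_j\cup B$ is not a model, but deleting any element of $C_j\cup B$ yields one.
\end{enumerate}
Indeed, after deleting an element of $C_j$ the set contains no cell. After deleting an element of $B$ it contains only the cell $C_j$, and no member of $M_{\tau(j)}$ disjoint from $C_j$.

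For each independent set $X$ we define a walk from the root. At a decision node it follows $X$. Let $\nu$ be the current node and $D$ the set of variables tested so far, with $|D|\le k$. Call a trigger {\it fresh} if it avoids $D$. We maintain that all fresh triggers lie in $Y(\nu)$.

Fixing the variables of $D$ as in $X$ turns $f$ into a conjunction of functions on pairwise disjoint sets of variables. The conjuncts are $f_\nu$ and the functions of the sons not taken at conjunction nodes. An inclusion-minimal nonmodel of such a conjunction lies within the variables of one conjunct. By (14) with $O=X\cap D$, the sets $C_j\cup B$ formed from two fresh triggers are minimal nonmodels, and they connect all fresh triggers. So all fresh triggers lie within the variables of a single conjunct. At the root this is $f_\nu$. After a decision it is still $f_\nu$, because the other conjuncts have not changed. At a conjunction node the same argument shows that one son receives all fresh triggers, and the walk moves there.

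In particular the walk meets no sink. Stop it right after the $k$-th test, at the node $\nu=\nu(X)$, and put $Y:=Y(\nu)$. All conjuncts are true at the model $X$, so
\begin{enumerate}
\item[(15)] \qquad $f_\nu(T)=f((X\setminus Y)\cup T)$ \quad for all $T\subseteq Y$.
\end{enumerate}
Let $\partial$ be the set of $u\notin Y$ having an $H$-neighbour in $Y$. We claim that $\nu$ determines $X\cap\partial$. Let $u\in\partial$, say $\{u,v\}\in M_\tau$ with $v\in Y$. At most $k$ triggers are not contained in $Y$, so there is a trigger $C_j\subseteq Y$ of type $\tau$ with $v\notin C_j$. The set $(X\setminus Y)\cup C_j\cup\{v\}$ contains no cell other than $C_j$. The only member of $M_\tau$ disjoint from $C_j$ that it can contain is $\{u,v\}$. By (15) we get $f_\nu(C_j\cup\{v\})=0$ if and only if $u\in X$, which proves the claim.

At least $p-2-k$ cells are contained in $Y$. At least $k/3$ cells are not, since $D\cap Y=\emptyset$. So $H_0$ has $\Omega(p)$ edges $ij$ with $C_i\subseteq Y$ and $C_j\not\subseteq Y$. Each such $C_j$ meets $\partial$: if it meets $Y$ use a triangle edge, and otherwise use the link. Thus $|\partial|=\Omega(p)$. Since $H$ is cubic, there is $P\subseteq\partial$ with $|P|\ge|\partial|/22$ whose elements have mutual distance at least four.

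Now let $X$ be a uniformly random independent set, and condition on $X$ outside the closed neighbourhoods of the vertices $u\in P$. The traces of $X$ on these neighbourhoods are then independent. Each is uniform on at most $16$ possibilities, among them $\emptyset$ and $\{u\}$. So $X\cap P$ takes any prescribed value with probability at most $(15/16)^{|P|}$. Hence every node equals $\nu(X)$ with probability $2^{-\Omega(p)}$, and there are $2^{\Omega(w)}$ nodes. \eop

The number of rows in Theorem 3 has the least possible order of magnitude:

\thm{{\bf Theorem 4:} A disjoint union of $R$ many $\{0,1,2,n\}$-valued rows on $w$ variables has a free BDD with at most $2+(w+1)\sum_{i<R}\binom wi$ nodes. For $R=o(w)$ this is $2^{o(w)}$.}

{\it Proof.} At first all rows are candidates for containing the input. Take two candidates $r,r'$. The set $\ones(r)\cup\ones(r')$ is not in both, so a bubble $B$ of one of them, say $r$, is contained in $\ones(r')$. If a variable of $B$ is already known to be $0$, discard $r'$. Otherwise test the untested variables of $B$ until a $0$ appears, and then discard $r'$. If none appears, discard $r$.

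Continue until one candidate is left. This is a decision tree of depth at most $w$ with fewer than $R$ answers $0$ on each path. So it has at most $\sum_{i<R}\binom wi$ leaves. At each leaf, membership in the remaining row is decided with at most one node per untested variable. \eop

{\bf 7. Positioning the results}

{\bf 7.1 Rows without wildcards}

A function with a DNF of $R$ terms and a CNF of $h$ clauses has a decision tree of size $2^{O(\log^2(R+h)\log w)}$, by Ehrenfeucht and Haussler [EH]; see also [JRSW]. So for $\{0,1,2\}$-valued rows, fan-out two always comes within a quasi-polynomial of the optimum and the input size. Superpolynomial gaps between such normal forms and trees were found in [JRSW]. Recently Elbassioni [E] proved lower bounds for variable branching in monotone duality testing, also when the branching may stop at read-once functions. Theorem 1 shows that with the wildcard $n$ the gap jumps to $2^{\Omega(w)}$. It does so for splittings far more general than tests of single variables.

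The closest relatives of our construction are the irreducible subcube partitions studied in [F], which likewise cannot be reached by successive splitting. There one can get around irreducibility by cutting the pieces, at quasi-polynomial cost by [EH]. The overlapping pairs $\{a_\beta,b_\beta\}$ and $\{b_\beta,c_\beta\}$ are what makes such cutting exponentially expensive here.

{\bf 7.2 Knowledge compilation}

A disjoint union of $R$ rows yields a deterministic decomposable circuit (d-DNNF) of size polynomial in $R$ and $w$. Lower bounds for such circuits, like [BCMS] and the recent [MV] and [ABLV], therefore give exponential lower bounds for the POE. But they do so by ruling out {\it every} small partition. They cannot give Theorem 1, where a small partition and a small BDD both exist.

That d-DNNFs can be exponentially smaller than decision-DNNFs is due to Beame, Li, Roy and Suciu [BLRS]. A gap of $O(w)$ versus $2^{\Omega(w)}$ between d-DNNFs and free BDDs follows from [ABLV], whose function is not Horn and is also built from the three colour classes of a cubic expander. Our count of independent sets along a cut is in the tradition of [R] and [BCMS], and the proof of Theorem 4 is the familiar elimination argument for disjoint terms. What Theorem 3 adds is that the gap occurs for short negative clauses, and that the small representation is found by the unmodified Horn $n$-algorithm.

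{\bf 7.3 Two final remarks}

First, the constants $\varepsilon$ are tiny, and Theorems 1 and 2 say nothing about instances of practical size.

Second, these theorems bound the fan-out in terms of $w$, as the POE does, and they concern the wildcards $n$ and $e$. They do not cover steps that create as many sons as there are clauses, other wildcards, or procedures that merge rows after splitting them. A method whose output is always polynomial in $w$ and in the optimal number of rows must leave the framework in some such way.

{\bf References}
\begin{enumerate}
\item[{[ABLV]}] M. Arenas, O. Broadrick, V. Liew, G. Van den Broeck, d-DNNF is not polynomially closed under negation, arXiv:2612.32138.
\item[{[BCMS]}] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, A strongly exponential separation of DNNFs from CNF formulas, arXiv:1411.1995.
\item[{[BLRS]}] P. Beame, J. Li, S. Roy, D. Suciu, Lower bounds for exact model counting and applications in probabilistic databases, arXiv:1309.6815.
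\item[{[DEKO]}] Z. Dvo\v{r}\'ak, L. Esperet, R.J. Kang, K. Ozeki, Single-conflict colouring, arXiv:1803.10962.
\item[{[E]}] K. Elbassioni, Unconditional lower bounds for the Fredman--Khachiyan (and other) algorithms for monotone Boolean duality testing, arXiv:2610.34474.
\item[{[EH]}] A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, Information and Computation 82 (1989) 231-246.
\item[{[F]}] Y. Filmus, E.A. Hirsch, S. Kurz, F. Ihringer, A. Riazanov, A. Smal, M. Vinyals, Irreducible subcube partitions, arXiv:2212.14685.
\item[{[HD]}] J. Huang, A. Darwiche, The language of search, J. Artificial Intelligence Research 29 (2007) 191-219.
\item[{[JRSW]}] S. Jukna, A. Razborov, P. Savick\'y, I. Wegener, On P versus NP$\,\cap\,$co-NP for decision trees and read-once branching programs, Computational Complexity 8 (1999) 357-370.
\item[{[MSS]}] A. Marcus, D. Spielman, N. Srivastava, Interlacing families I: Bipartite Ramanujan graphs of all degrees, Annals of Mathematics 182 (2015) 307-325.
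\item[{[MV]}] S. Mengel, H. Vinall-Smeeth, New compilation lower bounds for lineages, arXiv:2612.18629.
\item[{[R]}] I. Razgon, No small nondeterministic read-once branching programs for CNFs of bounded treewidth, arXiv:1407.0491.
\item[{[W1]}] M. Wild, Compactly generating all satisfying truth assignments of a Horn formula, arXiv:1012.1769.
\item[{[W2]}] M. Wild, ALLSAT compressed with wildcards: From CNF's to orthogonal DNF's by imposing the clauses one by one, arXiv:1608.08472.
\end{enumerate}
\end{document}
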